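# The Optimal Order and the Price of Ultra-Local Fault Models: Sharp Asymptotics for a Class of Minimum-Phase Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ultra-local fault estimator models the fault by a chain of $r$ integrators. We ask how $r$ should be chosen and how much accuracy this model gives away. We consider process faults in controllable, minimum-phase Lipschitz systems with uniform relative degree $d\ge2$ and a stable operating point. The nonlinearity depends on the outputs and their first $d-1$ derivatives, and reaches the outputs no earlier than the fault. Measurement noise is the only other perturbation. First, for fixed $\Omega$ and $r\to\infty$, an $\mathcal L_2$-gain $\Omega^{-r}$ from the $r$-th fault derivative costs an $\mathcal L_2$–$\mathcal L_\infty$ noise gain asymptotic to $c_*(2r\Omega/\pi)^{d-1/2}$, with $c_*$ explicit. No causal estimator does better, and the semi-definite program of Ghanipoor et al. attains this value for every Lipschitz constant. Second, let the fault be band-limited and let the noise level $\epsilon$ tend to zero. If only a bound on the $r$-th derivative is used, the best order is $r\sim\ln(1/\epsilon)$, and the best guaranteed error is asymptotically $\mathrm e^{d-1/2}$ times the minimax error. Third, replacing the integrators by oscillators at Chebyshev frequencies brings this factor arbitrarily close to one.

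## 1. Introduction

Judging the severity of a fault requires an estimate of the fault signal, and an accurate estimate requires some knowledge of how that signal evolves. Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1] supply this knowledge through an ultra-local model [2], a chain of $r$ integrators. Their semi-definite program trades the gain from the model mismatch $f^{(r)}$ against the gain from measurement noise. They observe that the best $r$ should depend on the frequency content of the fault, and leave the choice to the designer. This paper determines that choice for small noise, and compares the result with the best causal estimator.

*Existing Literature:* Three lines of work are closest.

*1) Fault Estimator Synthesis:* The ultra-local designs [1], [3], [4] give linear matrix inequality (LMI) conditions for a given $r$. They give no lower bounds over other estimators. Their multi-objective versions use a single Lyapunov matrix, which is in general conservative [5]. Dong et al. [6] use the frequency content of the fault directly. For linear discrete-time plants, they compute a suboptimality gap among filters with fixed poles.

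*2) Differentiation of Noisy Signals:* Seeber and Haimovich [7] characterize optimal causal differentiators under bounded noise, given a bound on one prescribed derivative. Kalyabin [8] found the sharp constant in the half-line inequality $|h^{(k)}(0)|^2\le A_{n,k}^2\int_0^\infty(|h|^2+|h^{(n)}|^2)$; see [9] for more general norms. His formula gives $A_{n,k}^2\sim(2n/\pi)^{2k+1}/((2k+1)k!^2)$ for fixed $k$, which is the scalar prototype of our constant. Polynomial degrees logarithmic in the noise level are known to be appropriate for extrapolating analytic functions [10].

*3) Limits of Linear Filtering:* Logarithmic integrals govern the error of Wiener filters [11], [12] and the sensitivity of linear estimators [13]. Lemma 2 and the scalar construction in Appendix B are variants of these classical computations.

To our knowledge, no earlier result shows that an LMI fault estimator for nonlinear plants attains the optimal mixed trade-off, or quantifies the loss caused by the ultra-local model. Under Assumptions 1–3 below, we make three contributions.

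(a) ***Sharp Trade-Off:*** We find the large-$r$ trade-off between the two gains of [1] over all causal estimators, including nonlinear and time-varying ones. The program of [1] attains it, despite its fixed structure and single Lyapunov matrix (Theorem 1).

(b) ***Optimal Order and Its Price:*** For band-limited faults and noise level $\epsilon\to0$, the best order is $r\sim\ln(1/\epsilon)$. At this order the ultra-local model loses the factor $\mathrm e^{d-1/2}$ in guaranteed peak error (Theorem 2).

(c) ***Removal of the Loss:*** With a Chebyshev internal model, the same architecture comes arbitrarily close to the minimax error. Its order remains proportional to $\ln(1/\epsilon)$ (Theorem 2).

Section 2 states the problem, Section 3 solves it, and Section 4 applies the results to the benchmark of [1]. The longer proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean and induced norms, $D=d/dt$, $(\cdot,\cdot)$ for stacked columns, and $\mathscr Fh(\omega)=\int h(t)\mathrm e^{-i\omega t}dt$. For $\mu\ge0$,
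$$\|h\|_\mu^2:=\int_{-\infty}^0\mathrm e^{2\mu t}|h(t)|^2dt.$$
In a Laurent expansion at infinity, $[\cdot]_+$ is the polynomial part and $[\cdot]_{-1}$ is the coefficient of $1/s$. The symbol $\sim$ means that the ratio tends to one. Positive constants $c$ may change between lines. They do not depend on the signals, the horizon, or the asymptotic parameter.

## 2. Problem Formulation

Consider the system of [1] with process faults and measurement noise only:
$$\dot x=Ax+B_uu+S_g\,g(V_gx,u,t)+B_ff,\qquad y=Cx+\nu. \tag{1}$$
The input $u$ is known and piecewise continuous. The fault vector $f$ is regarded as a function of time. The noise is absolutely continuous, and $\nu_a:=(\nu,\dot\nu)$ is locally square integrable.

**Assumption 1 (Lipschitz Nonlinearity).** The function $g$ is continuous, and globally Lipschitz in its first argument with constant $\alpha>0$, uniformly in $(u,t)$.

**Assumption 2 (Structure).** For some $d\ge2$:

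1. $CA^j[B_f\ \ S_g]=0$ for $0\le j\le d-2$, and $\Gamma:=CA^{d-1}B_f$ has full column rank.
2. The rows of $V_g$ lie in the row space of $\mathcal O:=(C,CA,\dots,CA^{d-1})$.
3. The matrix $\begin{bmatrix}sI-A&B_f\\C&0\end{bmatrix}$ has full column rank for $\operatorname{Re}s\ge0$.
4. The pair $(A,[B_f\ \ S_g])$ is controllable.

**Assumption 3 (Stable Operating Point).** The function $g_0:=g(\cdot,0,t)$ is independent of $t$, vanishes at $0$, and is $C^2$ near $0$. The matrix $A_1:=A+S_gg_0'(0)V_g$ is Hurwitz.

The constant $\alpha$ need not be small. Assumption 2 covers, for example, mechanical systems with constant inertia, measured positions, independent force faults, and nonlinear forces that depend on positions and unmeasured velocities. Assumption 3 is used only for lower bounds. Let $\kappa$ be the smallest singular value of $\Gamma$, and set
$$k:=d-1,\qquad c_*:=\frac1{\kappa\,k!\,\sqrt{2k+1}}.$$

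An *estimator* is any causal map from $(u,y)$ on $t\ge0$ to a measurable signal $\hat f$. Its error is $e_f:=\hat f-f$.

**Problem 1 (Order Selection, Abstract Level).** Find the best order of the ultra-local model, and compare the resulting accuracy with that of the best estimator.

### 2.1. Internal Fault Model and Augmented Dynamics

Let $p$ be a real monic polynomial of degree $r$, and define the model mismatch $w:=p(D)f$. The ultra-local model is $p(s)=s^r$. With $x_a:=(x,f,\dot f,\dots,f^{(r-1)})$, system (1) becomes
$$\dot x_a=A_ax_a+B_{u_a}u+Sg(Vx_a,u,t)+Bw,\qquad y=C_ax_a+\nu,\qquad f=\bar Cx_a,$$
where $S=(S_g,0)$, $V=[V_g\ \ 0]$, $C_a=[C\ \ 0]$ and $B=(0,\dots,0,I)$.

### 2.2. Fault Estimator and Error Dynamics

We use the filter of [1], with its third gain $J$ set to zero:
$$\dot z=Nz+MB_{u_a}u+(K-NE)y+Sg(V\hat x_a,u,t),\qquad \hat x_a=z-Ey,\qquad\hat f=\bar C\hat x_a. \tag{2}$$
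Here $M=I+EC_a$, $N=MA_a-KC_a$ and $z(0)=0$. Since $MS=S$ and $MB=B$, the error $e:=\hat x_a-x_a$ satisfies
$$\dot e=Ne+S\,\delta g-Bw+[K\ \ {-E}]\,\nu_a,\qquad|\delta g|\le\alpha|Ve|. \tag{3}$$

### 2.3. Performance Criteria

Gains are measured from rest, that is, with $x_a(0)=0$ and $\nu(0)=0$. For an estimator, let $J_1$ and $J_2$ be the smallest constants such that, for all signals and all $T$,
$$\|e_f\|_{\mathcal L_2(0,T)}\le J_1\|f^{(r)}\|_{\mathcal L_2(0,T)}\ \text{ if }\nu=0,\qquad |e_f(T)|\le J_2\|\nu_a\|_{\mathcal L_2(0,T)}\ \text{ if }f=0.$$

Put $\Delta:=N^TP+PN+2\alpha PSS^TP+\alpha V^TV$. After Schur complements, the constraints of the design program in [1] read
$$\begin{gathered}P\succ0,\qquad\Delta\prec0,\qquad\Delta+a\bar C^T\bar C+\tfrac1{a\rho}PBB^TP\preceq0,\\ \Delta+\tfrac1{b^2}P(KK^T+EE^T)P\preceq0,\qquad\bar C^T\bar C\preceq\sigma P,\end{gathered} \tag{4}$$
with tuning scalars $a,b>0$. For $p=s^r$, integrating $\frac d{dt}e^TPe$ along (3) gives $J_1\le\sqrt\rho$ and $J_2\le b\sqrt\sigma$. (The second bound is the one derived in Appendix C of [1], although it is stated there as $\sqrt{b\sigma}$.)

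For $\Omega>0$, let $\gamma_r(\Omega)$ be the infimum of $J_2$ over all estimators with $J_1\le\Omega^{-r}$. Let $\gamma_r^{\rm lmi}(\Omega)$ be the infimum of $b\sqrt\sigma$ subject to (4), $p=s^r$ and $\sqrt\rho\le\Omega^{-r}$. Then $\gamma_r\le\gamma_r^{\rm lmi}$.

To compare different orders, fix a bandwidth $W>0$. Let $\mathcal B$ consist of the real faults
$$f(t)=\int_{[-W,W]}\mathrm e^{i\omega t}\,\mathfrak m(d\omega)$$
whose vector measure $\mathfrak m$ has total variation at most one. This class contains sums of sinusoids with frequencies at most $W$ and total amplitude at most one. Apart from initial conditions, an ultra-local model uses only the size of $f^{(r)}$. It therefore replaces $\mathcal B$ by the larger class
$$\mathcal U_r:=\{f\in C^r:\ |f^{(r)}(t)|\le W^r\text{ for }t\ge0,\ \ |f^{(j)}(0)|\le W^j\text{ for }j<r\}.$$

The long-run peak error of an estimator on a fault class $\mathcal F$ is
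$$\mathcal E(\mathcal F,\epsilon):=\limsup_{T\to\infty}\ \sup\big\{|e_f(T)|:\ u\text{ arbitrary},\ |x(0)|\le1,\ f\in\mathcal F,\ \|\nu_a\|_{\mathcal L_2(0,T)}\le\epsilon\big\}.$$
The minimax error $\mathcal R(\mathcal F,\epsilon)$ is its infimum over all estimators.

**Problem 2 (Order Selection).** Determine $\gamma_r(\Omega)$ and $\gamma_r^{\rm lmi}(\Omega)$ as $r\to\infty$. As $\epsilon\to0$, minimize $\mathcal R(\mathcal U_r,\epsilon)$ over $r$ and compare the result with $\mathcal R(\mathcal B,\epsilon)$.

## 3. Fault Estimator Design and Its Limits

### 3.1. Achievable Performance

The first proposition bounds the noise gain by a logarithmic integral of the internal model.

**Proposition 1 (Synthesis).** *Let Assumptions 1–2 hold and fix $R>0$. Consider a sequence of pairs $(p,q)$, where $p$ is real and monic of degree $r\to\infty$, all roots of $p$ lie in $i[-R,R]$, and $0<q\le R^{2r}$. Let*
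$$\Lambda>\Lambda_0:=\limsup\frac1{2\pi r}\int_{\mathbb R}\ln\Big(1+\frac q{|p(i\omega)|^2}\Big)d\omega,\qquad\gamma:=c_*(\Lambda r)^{d-1/2}.$$
*There is $\mu>0$ such that, for all large $r$, some gains $E,K$ and some $P\succ0$ satisfy*
$$|e_f|^2\le\gamma^2e^TPe,\qquad\frac d{dt}e^TPe\le-\mu\,e^TPe+|\nu_a|^2+\frac{|w|^2}q \tag{5}$$
*along (3). These gains and a multiple of $P$ satisfy (4), with $b\sqrt\sigma=\gamma$ and $\rho=\gamma^2/(\mu q)$.*

***Proof:*** See Appendix A. ∎

### 3.2. Faults Hidden by Noise

For lower bounds, we construct a fault that is large at time zero but has so far produced little output.

**Proposition 2 (Hidden Faults).** *Let Assumptions 2–3 hold. Let $\varphi\ge0$ be measurable, even, bounded and compactly supported, with $\Lambda:=\frac1\pi\int\varphi>0$. For all large $L$ there is a real smooth fault $f$ on $\mathbb R$ such that:*

1. *$|\mathscr Ff|\le c\,\mathrm e^{L\varphi}$, and $\mathscr Ff=0$ where $\varphi=0$.*
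2. *$|f(0)|\sim c_*(\Lambda L)^{d-1/2}$, $\ \|f\|_0\le cL^k$, and $\sup_{t\le0}|\dot f(t)|\le cL^{d+1/2}$.*
3. *The output $y_{\rm lin}:=C(D-A_1)^{-1}B_ff$ of the linearized plant satisfies $\|(y_{\rm lin},\dot y_{\rm lin})\|_0\le1$.*

***Proof:*** See Appendix B. ∎

**Lemma 1 (Small Faults).** *Let Assumptions 1–3 hold, with $u=\nu=0$ and $x(0)=0$. If $\|f\|_{\mathcal L_2(0,T)}$ is below a constant independent of $T$, then $(y,\dot y)$ differs from its linearized counterpart by at most $c\|f\|_{\mathcal L_2(0,T)}^2$ in $\mathcal L_2(0,T)$.*

***Proof:*** We have $\dot x=A_1x+B_ff+O(|x|^2)$. Near the origin, a quadratic Lyapunov function for $A_1$ has derivative at most $-|x|^2+c|f|^2$. The state therefore stays near the origin, and $\sup|x|+\|x\|_{\mathcal L_2}\le c\|f\|_{\mathcal L_2}$. The quadratic remainder has $\mathcal L_2$ norm at most $c\|f\|_{\mathcal L_2}^2$, and so does its effect on $x$. Finally, $(y,\dot y)=(Cx,CAx)$ for both plants. ∎

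### 3.3. Optimal Trade-Off

**Theorem 1 (Sharp Trade-Off).** *Let Assumptions 1–3 hold and fix $\Omega>0$. As $r\to\infty$,*
$$\gamma_r(\Omega)\ \sim\ \gamma_r^{\rm lmi}(\Omega)\ \sim\ c_*\Big(\frac{2r\Omega}\pi\Big)^{d-1/2}.$$

***Proof:*** *Upper bound.* Take $\Omega_1>\Omega$, $p=s^r$ and $q=\Omega_1^{2r}$. The identity
$$\frac1{2\pi}\int_{\mathbb R}\ln(1+q\,\omega^{-2r})\,d\omega=\frac{q^{1/(2r)}}{\sin(\pi/(2r))} \tag{6}$$
gives $\Lambda_0=2\Omega_1/\pi$. Proposition 1 yields $b\sqrt\sigma=c_*(\Lambda r)^{d-1/2}$ and $\sqrt\rho\le c\,r^{d-1/2}\Omega_1^{-r}\le\Omega^{-r}$ for large $r$. Now let $\Lambda\downarrow\Lambda_0$ and $\Omega_1\downarrow\Omega$.

*Lower bound.* Fix $0<\Omega_1<\Omega$, $m>0$ and $\delta\in(0,\frac13)$. Apply Proposition 2 with $L=r$ and $\varphi=\min\{m,\ln^+(\Omega_1/|\omega|)\}$, so that $\Lambda=2\Omega_1(1-\mathrm e^{-m})/\pi$. Put $\gamma:=c_*(\Lambda r)^{d-1/2}$. Parts 1 and 2 give, for large $r$ and some fixed $c_1>0$,
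$$\|f^{(r)}\|_{\mathcal L_2(\mathbb R)}\le c\,\Omega_1^r,\qquad|f|\ge(1-\delta)\gamma\ \text{ on }[-c_1/r,0].$$

Let $\chi$ be smooth, zero near $t=0$, and one for $t\ge1$. Drive (1) from rest with $u=\nu=0$ and the fault $\eta\chi(t)f(t-T)$. For given $r$, choose $T$ large and then $\eta>0$ small. All derivatives of $f$ lie in $\mathcal L_2(\mathbb R)$, so the effect of the cutoff vanishes as $T\to\infty$. The $r$-th derivative of the applied fault thus has norm at most $c\eta\Omega_1^r$. Part 3 and Lemma 1 give
$$\|(y,\dot y)\|_{\mathcal L_2(0,T)}\le(1+\delta)\eta.$$

The same record $y$ is produced by a zero fault and the noise $\nu=y$. On this record, an estimator with $J_2\le(1-3\delta)\gamma$ must satisfy $|\hat f|\le(1-2\delta)\gamma\eta$ throughout $[0,T]$. In the faulty experiment, its error is then at least $\delta\gamma\eta$ on an interval of length $c_1/r$. Hence
$$\delta\gamma\sqrt{c_1/r}\le c\,J_1\Omega_1^r.$$
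For large $r$ this excludes $J_1\le\Omega^{-r}$, so $\gamma_r(\Omega)\ge(1-3\delta)\gamma$. Let $\delta\downarrow0$, $m\to\infty$ and $\Omega_1\uparrow\Omega$. ∎

### 3.4. Optimal Order

Define the Chebyshev internal model
$$p_r^{\rm ch}(s):=\prod_{j=1}^r\Big(s-iW\cos\frac{(2j-1)\pi}{2r}\Big).$$
It is a bank of undamped oscillators, with one integrator if $r$ is odd.

**Theorem 2 (Optimal Order and Its Price).** *Let Assumptions 1–3 hold, fix $W>0$, and let $\epsilon\to0$. Put*
$$L:=\ln(1/\epsilon),\qquad\mathcal R_0:=c_*\,\epsilon\,(2WL/\pi)^{d-1/2}.$$

1. *The minimax error satisfies $\mathcal R(\mathcal B,\epsilon)\sim\mathcal R_0$.*
2. *If $r/L\to\theta\in[0,\infty]$, then*
$$\mathcal R(\mathcal U_r,\epsilon)/\mathcal R_0\to(\theta\,\mathrm e^{1/\theta})^{d-1/2},$$
*where the limit is infinite for $\theta\in\{0,\infty\}$. For $0<\theta<\infty$, it is attained by filters (2) with $p=s^r$ and gains satisfying (4).*
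3. *Consequently,*
$$\inf_r\mathcal R(\mathcal U_r,\epsilon)\ \sim\ \mathrm e^{d-1/2}\,\mathcal R(\mathcal B,\epsilon),$$
*and an order $r(\epsilon)$ attains this asymptotically if and only if $r\sim\ln(1/\epsilon)$.*
4. *If $r/L\to\theta\in(0,\infty)$, some filters (2) with $p=p_r^{\rm ch}$ and gains satisfying (4) achieve*
$$\limsup\mathcal E(\mathcal B,\epsilon)/\mathcal R_0\le\big(\theta\sinh(1/\theta)\big)^{d-1/2}.$$
*This bound tends to one as $\theta\to\infty$.*

***Proof:*** *Upper bounds.* Let $0<\theta<\infty$. Suppose $|w|\le\bar w$ on the fault class, and take $q=\bar w^2L/\epsilon^2$. For $T\ge1$, the initial error is bounded uniformly over the admissible experiments. Thus (5) gives
$$\mathcal E^2\le\gamma^2\epsilon^2\big(1+1/(\mu L)\big).$$
Letting $\Lambda\downarrow\Lambda_0$ sufficiently slowly, we obtain $\mathcal E\le(1+o(1))\,c_*\epsilon\,(\Lambda_0r)^{d-1/2}$. It remains to bound $\Lambda_0$. In both cases below $q^{1/(2r)}$ is bounded, as Proposition 1 requires.

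For $p=s^r$ on $\mathcal U_r$, take $\bar w=W^r$. Then $q^{1/(2r)}\to W\mathrm e^{1/\theta}$, and (6) gives $\Lambda_0=2W\mathrm e^{1/\theta}/\pi$. This is the upper bound in part 2.

For $p=p_r^{\rm ch}$ on $\mathcal B$, take $\bar w=2(W/2)^r$. Then $|p(i\omega)|=\bar w|\mathsf T_r(\omega/W)|$, where $\mathsf T_r$ is the Chebyshev polynomial, and
$$\frac1{2\pi}\int_{\mathbb R}\ln\Big(1+\frac q{|p(i\omega)|^2}\Big)d\omega=\frac W\pi\int_0^\infty\ln\Big(1+\frac{L\mathrm e^{2L}}{\mathsf T_r(\xi)^2}\Big)d\xi.$$
The substitution $\xi=\cos\tau$ shows that $\int_0^1\ln\mathsf T_r^{-2}\,d\xi\le\pi\ln2$. Hence the integral over $[0,1]$ is at most $(2+o(1))L$. On $[1,\infty)$, substitute $\xi=\cosh\tau$ and use $\mathsf T_r\ge\mathrm e^{r\tau}/2$. By dominated convergence, that part is at most
$$(2+o(1))L\int_0^{1/\theta}(1-\theta\tau)\sinh\tau\,d\tau=(2+o(1))L\,\big(\theta\sinh(1/\theta)-1\big).$$
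Therefore $\Lambda_0\le2W\sinh(1/\theta)/\pi$, which proves part 4. Letting $\theta\to\infty$ gives the upper bound in part 1.

*Lower bounds.* We use the two-point argument of optimal recovery [14]. Fix $\delta\in(0,1)$ and take $f$ from Proposition 2, with $\varphi$ chosen below. Apply the faults
$$f_\pm(t):=\pm(1-\delta)\,\epsilon\,f(t-T)$$
with $u=0$ and $x(0)=0$. The correction in Lemma 1 is $O(\epsilon^2L^{2k})=o(\epsilon)$. For small $\epsilon$ and all large $T$, the noise $\nu=-Cx$ is therefore admissible in both experiments. Both then give $y=0$ on $[0,T]$. Provided $f_\pm\in\mathcal F$ for all large $T$, it follows that
$$\mathcal R(\mathcal F,\epsilon)\ge(1-\delta)\,\epsilon\,|f(0)|\sim(1-\delta)\,c_*\epsilon\,(\Lambda L)^{d-1/2}. \tag{7}$$

For $\mathcal B$, take $\varphi=(1-\delta)\mathbf 1_{[-W,W]}$. The spectral measures of $f_\pm$ have total variation $O(\epsilon^\delta)$, so (7) applies. Letting $\delta\downarrow0$ proves part 1.

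For $\mathcal U_r$, let $\varphi_\theta(\omega):=\max\{0,1+\theta\ln(W/|\omega|)\}$. We read this as $1$ for $\theta=0$, and as $\infty\cdot\mathbf 1_{\{|\omega|<W\}}$ for $\theta=\infty$. Choose $m>0$ and a symmetric compact set $\mathcal K\subset\{\varphi_\theta>0\}\setminus\{0\}$ of positive measure. Set $\varphi:=(1-\delta)\min\{m,\varphi_\theta\}\mathbf 1_{\mathcal K}$. Part 1 of Proposition 2 gives
$$\sup_t|f_\pm^{(r)}(t)|\le c\,W^r\sup_{\omega\in\mathcal K}\exp\Big(L\Big[\varphi(\omega)-1-\frac rL\ln\frac W{|\omega|}\Big]\Big).$$
For small $\epsilon$ the bracket is below a negative constant, so the right side is at most $W^r$. By the Riemann–Lebesgue lemma, $f_\pm^{(j)}(0)\to0$ as $T\to\infty$. Thus (7) applies. By the choice of $\delta$, $m$ and $\mathcal K$, the number $\Lambda$ can be made to approach
$$\frac1\pi\int\varphi_\theta=\frac{2W}\pi\,\theta\,\mathrm e^{1/\theta},$$
which is infinite for $\theta\in\{0,\infty\}$. This proves part 2.

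Every sequence of ratios $r/L$ has a subsequence converging in $[0,\infty]$. The function $\theta\mathrm e^{1/\theta}$ has its unique minimum $\mathrm e$ at $\theta=1$. Part 3 follows. ∎

**Remark 1 (Tuning Rule).** The optimal ultra-local filters in this proof have $r\sim\ln(1/\epsilon)$ and $\rho^{-1/(2r)}\to\mathrm eW$. To leading order, the noise level sets the order, and the fault bandwidth sets the gain per order.

### 3.5. Discussion of the Loss

Theorem 2 measures the guarantee that a bound on $f^{(r)}$ can provide. One might hope that filters optimized for $(J_1,J_2)$ perform better on $\mathcal B$ than this guarantee suggests. For linear plants and filters they do not.

**Proposition 3 (Actual Error).** *Let Assumptions 2–3 hold with $g=0$. Fix $\Omega,\theta\in(0,\infty)$, and let $\epsilon\to0$ with $r/L\to\theta$. Any stable linear time-invariant estimators with $J_1\le\Omega^{-r}$ and $J_2\sim\gamma_r(\Omega)$ satisfy*
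$$\liminf\mathcal E(\mathcal B,\epsilon)/\mathcal R_0\ge(\theta\,\mathrm e^{1/\theta})^{d-1/2}\ge\mathrm e^{d-1/2}.$$

***Proof:*** See Appendix C. ∎

**Remark 2 (Limitations).** The results are asymptotic and give no error estimate for a small fixed $r$. They do not cover sensor faults, relative degree one, unequal fault relative degrees, or unstable zeros. The disturbance and uncertainty channels of [1] are set to zero.

## 4. Benchmark Example

Consider the elastic-joint arm of [1], without uncertainty or disturbance. Its state is $(\dot q_m,q_m,\dot q_l,q_l)$, and both angles are measured. The fault enters the motor acceleration, and the nonlinearity $\sin q_l$ enters the link acceleration.

Here $CB_f=CS_g=0$ and $CAB_f=(1,0)$, so $d=2$, $\kappa=1$ and $c_*=1/\sqrt3$. The matrix $V_g$ is a row of $C$, there are no invariant zeros, and $(A,B_f)$ is controllable. The linearization has positive definite stiffness and damping, so it is Hurwitz. Thus Assumptions 1–3 hold, and
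$$\gamma_r(\Omega)\sim\frac1{\sqrt3}\Big(\frac{2r\Omega}\pi\Big)^{3/2},\qquad\mathcal R(\mathcal B,\epsilon)\sim\frac\epsilon{\sqrt3}\Big(\frac{2W}\pi\ln\frac1\epsilon\Big)^{3/2}.$$

The table gives the limiting ratio of guaranteed error to minimax error. Its entries are evaluations of Theorem 2, not simulations.

| $r/\ln(1/\epsilon)$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Ultra-local model | 7.10 | **4.48** | 5.99 | 11.64 |
| Chebyshev model (upper bound) | 2.45 | 1.28 | 1.07 | 1.02 |

## 5. Conclusion

Under Assumptions 1–3, the program of [1] is asymptotically optimal for its own two gains among all causal estimators. For band-limited faults and small noise, the remaining loss comes from the chain of integrators. Its best length is asymptotic to $\ln(1/\epsilon)$, and it costs the factor $\mathrm e^{d-1/2}$. A Chebyshev internal model reduces this factor to any prescribed number above one.

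## Appendix

Both constructions use the following observation. Suppose that $\Psi=\sum_{l\ge0}\psi_ls^{-l}$, with $\psi_0=1$, depends on a large parameter $n$, and that each fixed coefficient of $\ln\Psi$ is $O(n)$. Then
$$\text{the coefficient of }s^{-l}\text{ in }\Psi^{\pm1}\text{ equals }(\pm\psi_1)^l/l!+O(n^{l-1}). \tag{8}$$
We also use
$$\sum_{l=0}^j\frac{(-1)^{j-l}}{l!\,(2j+1-l)!}=\frac1{(2j+1)!}\binom{2j}j=\frac1{(2j+1)\,j!^2}. \tag{9}$$

### A. Proof of Proposition 1

All signals in this appendix are defined on $(-\infty,0]$ and vanish for sufficiently negative times.

**Lemma 2 (Endpoint Inequality).** *Let $(p,q)$ be as in Proposition 1, and fix $\mu>0$ and $j\ge0$. Uniformly over signals $\phi$ with $r$ square-integrable derivatives,*
$$|\phi^{(j)}(0)|^2\le\Big(\frac{(\Lambda_0+2\mu)^{2j+1}}{(2j+1)\,j!^2}+o(1)\Big)r^{2j+1}\Big(\|\phi\|_0^2+\frac1q\|p(D-\mu)\phi\|_0^2\Big).$$

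***Proof:*** Put $\tilde p(s):=p(s-\mu)$. Let $p_1$ be the real monic Hurwitz polynomial with
$$p_1(s)p_1(-s)=\tilde p(s)\tilde p(-s)+q,$$
and let $\Psi:=p_1/\tilde p=\sum\psi_ls^{-l}$. All roots of $p_1$ and $\tilde p$ have modulus at most $2R+\mu$, so (8) holds with $n=r$.

The function $p_1(s)/p(s+\mu)$ has no zeros or poles in $\operatorname{Re}s\ge0$. By Bode's formula, its coefficient of $1/s$ is $1/\pi$ times the integral of its log-modulus over the imaginary axis. Since $|p(i\omega+\mu)|=|\tilde p(i\omega)|\ge|p(i\omega)|$,
$$0<\psi_1=2\mu r+\frac1{2\pi}\int\ln\Big(1+\frac q{|\tilde p(i\omega)|^2}\Big)d\omega\le(\Lambda_0+2\mu+o(1))\,r. \tag{10}$$

Set $Q:=[s^j\Psi]_+$ and $F:=s^j-Q/\Psi$. For $r>j$, both $F$ and $Q/p_1$ are stable and strictly proper, and $s^j=F+(Q/p_1)\tilde p$. Apply this identity to $\phi$. The Cauchy–Schwarz inequality gives the asserted inequality with the constant
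$$\Sigma_j:=\frac1{2\pi}\int\big(|F|^2+q|Q/p_1|^2\big)\,d\omega.$$
On $s=i\omega$ we have $|s^j-F|^2+q|Q/p_1|^2=|Q|^2$. The integrand is therefore $(-s)^jF(s)+s^jF(-s)$ plus a polynomial, and it is $O(s^{-2})$. Closing the contour to the left gives
$$\Sigma_j=[(-s)^jF]_{-1}=(-1)^j\sum_{l=0}^j\psi_l'\,\psi_{2j+1-l},$$
where $\psi_l'$ are the coefficients of $1/\Psi$. Now use (8), (9) and (10). ∎

*Step 1: An auxiliary system.* Replace the nonlinearity by a free input $v$:
$$\dot x_a=A_ax_a+Sv+Bw,\qquad y=C_ax_a,$$
with $v,w$ piecewise continuous. Define
$$\beta:=r^{2k-1/(4k)},\qquad\lambda:=r^{1-1/(16k^2)},\qquad\mathcal J_\mu:=\|(y,\dot y)\|_\mu^2+\frac{\|v\|_\mu^2}\beta+\frac{\|w\|_\mu^2}q.$$
Then $\lambda\to\infty$, $\lambda=o(r)$ and $\sqrt\beta=o(\lambda^k)$. By Assumption 2,
$$Y:=\mathcal Ox=(y,\dots,y^{(k)}),\qquad y^{(d)}=CA^dx+\Gamma f+CA^kS_gv. \tag{11}$$

Let $\Gamma^\dagger$ be a left inverse of $\Gamma$, and put $\Pi:=I-B_f\Gamma^\dagger CA^k$, so that $\Pi B_f=0$. If $\Pi Ax=sx$ and $\mathcal Ox=0$ with $\operatorname{Re}s\ge0$, then $x=0$ by Assumption 2.3. Hence $A_0:=\Pi A-H\mathcal O$ is Hurwitz for some $H$. The signal $\zeta:=\Pi x$ satisfies
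$$x=\zeta+B_f\Gamma^\dagger y^{(k)},\qquad\dot\zeta=A_0\zeta+A_0B_f\Gamma^\dagger y^{(k)}+HY+\Pi S_gv.$$
Fix $\mu>0$ such that $A_0+2\mu I$ is Hurwitz and $\Lambda_0+2\mu<\Lambda$. Then
$$\|x\|_\mu\le c(\|Y\|_\mu+\|v\|_\mu),\qquad|x(0)|\le c(\|Y\|_\mu+\|v\|_\mu+|Y(0)|). \tag{12}$$
The same bounds hold with the weight $2\mu$.

*Step 2: The fault at time zero.* Let $h:=\kappa(D+\lambda)^{-k}f$, where the inverse is causal. For $\lambda\ge2\mu$, the operators $D(D+\lambda)^{-1}$ and $(D+\lambda)^{-1}$ have $\|\cdot\|_\mu$-gains at most $1$ and $2/\lambda$, respectively. Filtering a trajectory by $(D+\lambda)^{-k}$ gives another trajectory, to which (11) and (12) apply. Since $\kappa|f|\le|\Gamma f|$,
$$\|h\|_\mu\le\|\dot y\|_\mu+\frac c\lambda\|(y,\dot y)\|_\mu+\frac c{\lambda^k}\|v\|_\mu,\qquad\|p(D)h\|_\mu\le\frac c{\lambda^k}\|w\|_\mu.$$
Therefore $\|h\|_\mu^2+q^{-1}\|p(D)h\|_\mu^2\le(1+o(1))\mathcal J_\mu$.

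Apply Lemma 2 to $\phi=\mathrm e^{\mu t}h$ for $0\le j\le k$. In the expansion of $\kappa f(0)=(D+\lambda-\mu)^k\phi(0)$, the terms with $j<k$ contribute at most $c\lambda r^{k-1/2}\mathcal J_\mu^{1/2}$. Since $\lambda=o(r)$, for large $r$ we obtain
$$|f(0)|^2\le\gamma^2\mathcal J_\mu. \tag{13}$$

The same argument with the weight $2\mu$ applies at every time $t\le0$. It gives
$$|f(t)|^2\le c\,r^{2k+1}\int_{-\infty}^t\mathrm e^{4\mu(\tau-t)}\Big(|(y,\dot y)|^2+\frac{|v|^2}\beta+\frac{|w|^2}q\Big)d\tau.$$
Multiplying by $\mathrm e^{2\mu t}$ and integrating yields
$$\|f\|_\mu^2\le c\,r^{2k+1}\mathcal J_\mu. \tag{14}$$

*Step 3: The argument of the nonlinearity.* For $0\le j<k$ and $0<\tau\le1$, the Sobolev inequalities on intervals of length $\tau$ give
$$\|\phi^{(j)}\|_\mu+\tau^{1/2}|\phi^{(j)}(0)|\le c\big(\tau^{-j}\|\phi\|_\mu+\tau^{k-j}\|\phi^{(k)}\|_\mu\big). \tag{15}$$
By (11) and (12), $\|y^{(d)}\|_\mu\le c(\|f\|_\mu+\|v\|_\mu+\|Y\|_\mu)$. Use (15) with $\phi=\dot y$ and a small fixed $\tau$ to absorb the intermediate derivatives in $Y$. Together with (14), this gives
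$$\|y^{(d)}\|_\mu^2+\|Y\|_\mu^2\le c\,r^{2k+1}\mathcal J_\mu.$$
Now use (15) with $\tau=r^{-(2k+1)/(2k)}$, and note that $|y(0)|^2\le c\mathcal J_\mu$. We obtain $|Y(0)|^2\le c\,r^{2k-1/(2k)}\mathcal J_\mu$. This coefficient is $o(\beta)$. By Assumption 2.2, for large $r$,
$$2\alpha^2|Vx_a(0)|^2\le\mu\beta\,\mathcal J_\mu. \tag{16}$$

Moreover, (12) bounds $x(0)$. The derivatives $f^{(j)}(0)$, $j<r$, are bounded in terms of $\|f\|_\mu$ and $\|p(D)f\|_\mu$. Hence, for some finite $c_r$,
$$|x_a(0)|^2\le c_r\,\mathcal J_\mu. \tag{17}$$

*Step 4: The Lyapunov matrix and the gains.* Every terminal state $x_a(0)=\xi$ is reachable. Indeed, choose a smooth $f$ with the required derivatives at $0$. Then correct $x(0)$ by smooth inputs $(f,v)$ supported in $(-1,0)$, which Assumption 2.4 allows.

Following Willems' construction of the required supply [15], define
$$\xi^TP\xi:=\inf\{\mathcal J_\mu:\ x_a(0)=\xi\}.$$
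The infimum is a quadratic form, because $\mathcal J_\mu$ is one and the constraint is linear. By (17), (13) and (16),
$$P\succ0,\qquad\bar C^T\bar C\preceq\gamma^2P,\qquad2\alpha^2V^TV\preceq\mu\beta P. \tag{18}$$

Let $\mathcal C:=(C_a,C_aA_a)$, so that $\mathcal Cx_a=(y,\dot y)$. Append a short segment with constant inputs to the trajectories ending at $\xi$, and let its length tend to zero. This gives
$$2\xi^TP(A_a\xi+Sv+Bw)+2\mu\,\xi^TP\xi\le|\mathcal C\xi|^2+|v|^2/\beta+|w|^2/q.$$
Choose $[K\ \ {-E}]:=P^{-1}\mathcal C^T$, so that $N=A_a-P^{-1}\mathcal C^T\mathcal C$. Maximizing over $v$ and $w$, we find
$$N^TP+PN+2\mu P+\mathcal C^T\mathcal C+\beta PSS^TP+qPBB^TP\preceq0. \tag{19}$$
Young's inequality along (3), together with (18) and (19), proves (5).

Finally, put $b^2:=\beta/(2\alpha)$, $a:=b^2\mu/\gamma^2$, $\sigma:=\gamma^2/b^2$ and $\rho:=\gamma^2/(\mu q)$. For the Lyapunov matrix $b^2P$, inequalities (18) and (19) give
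$$\Delta\preceq-b^2\big(\mu P+\mathcal C^T\mathcal C+qPBB^TP\big).$$
Since $P(KK^T+EE^T)P=\mathcal C^T\mathcal C$, all constraints in (4) follow. ∎

### B. Proof of Proposition 2

*Step 1: A family of scalar signals.* Define
$$\Psi(s):=\exp\Big(\frac L\pi\int\frac{\varphi(\omega)}{s-i\omega}\,d\omega\Big)=\sum_{l\ge0}\psi_ls^{-l}.$$
This function is analytic and bounded off a segment of the imaginary axis. Its coefficients are real, and $\Psi(-s)\Psi(s)=1$. Also $\psi_1=\Lambda L$, and (8) holds with $n=L$. By the Poisson formula and reflection, its boundary values $\Psi_+$ from the right and $\Psi_-$ from the left satisfy, almost everywhere,
$$|\Psi_+|=\mathrm e^{L\varphi},\qquad\Psi_-=1/\overline{\Psi_+}=\mathrm e^{-2L\varphi}\Psi_+.$$

For a real polynomial $Z$, let $U:=Z\Psi-[Z\Psi]_+$. Define the real smooth signal $h_Z$ by
$$\mathscr Fh_Z:=U_+-U_-=Z(i\omega)\,\Psi_+\,(1-\mathrm e^{-2L\varphi}). \tag{20}$$
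Then $\dot h_Z=h_{sZ}$. Shrinking a contour onto the segment gives $h_Z(0)=[Z\Psi]_{-1}$.

The function $U$ is bounded and $O(1/s)$, so it belongs to the Hardy space $H^2$ of each half-plane. By the Paley–Wiener theorem, $-U_-$ is the transform of $h_Z\mathbf 1_{t<0}$. Parseval's identity now gives
$$\|h_Z\|_0^2=\frac1{2\pi}\int\big([Z\Psi]_+-Z\Psi_-\big)\overline{\mathscr Fh_Z}\,d\omega\ \le\ \big([Z\Psi]_+(-D)\,h_Z\big)(0). \tag{21}$$
The inequality holds because $Z\Psi_-\overline{\mathscr Fh_Z}=|Z|^2(1-\mathrm e^{-2L\varphi})\ge0$.

*Step 2: Choice of the polynomial.* Take $Z(s):=\sum_{l=0}^k\psi_l(-s)^{k-l}$. Then $Z(s)=(-s)^k\Psi(-s)+O(1/s)$, so $[Z\Psi]_+=(-s)^k$. By (21), (8) and (9),
$$\|h_Z\|_0^2\le h_Z^{(k)}(0)=\sum_{l=0}^k(-1)^{k-l}\psi_l\,\psi_{2k+1-l}=:\Sigma,\qquad\Sigma\sim\frac{(\Lambda L)^{2k+1}}{(2k+1)\,k!^2}.$$

For fixed $j$ and $l$, the coefficient of $s^{j+k-l}$ in $s^jZ\Psi$ is $O(L^l)$. Thus $h_Z^{(j)}(0)=O(L^{j+k+1})$. Applying (21) to $s^jZ$ gives $\|h_Z^{(j)}\|_0^2=O(L^{2j+2k+1})$. The normalized signal $h:=h_Z/\sqrt\Sigma$ therefore satisfies
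$$\|h\|_0\le1,\qquad h^{(k)}(0)=\sqrt\Sigma,\qquad h^{(j)}(0)=O(L^{j+1/2}),\qquad\|h^{(j)}\|_0=O(L^j). \tag{22}$$
Since $Z(i\omega)=O(L^k)$ on the support of $\varphi$, equation (20) gives $|\mathscr Fh|\le c\,\mathrm e^{L\varphi}\mathbf 1_{\{\varphi>0\}}$.

*Step 3: The fault.* Choose a real unit vector $\vartheta$ with $|\Gamma\vartheta|=\kappa$, and let $G(s):=C(sI-A_1)^{-1}B_f\vartheta$. Assumption 2.1 gives $CA_1^j=CA^j$ for $j\le k$. Hence $G=\Gamma\vartheta s^{-d}+O(s^{-d-1})$.

The function $|G(i\omega)|^2$ is even and rational, with no real poles. For some $\omega_0>0$ we therefore have
$$(1+\omega^2)^{k+2}|G(i\omega)|^2\le\kappa^2(\omega^2+\omega_0^2)\quad\text{for all }\omega. \tag{23}$$
Set
$$f:=\frac\vartheta\kappa\,\frac{(D+1)^{k+1}}{D+\omega_0}\,h.$$
Part 1 follows from the bound on $\mathscr Fh$. By (23), the stable causal map from $h$ to $(y_{\rm lin},\dot y_{\rm lin})$ has gain at most one, which proves part 3.

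Finally, $f-\vartheta h^{(k)}/\kappa$ is a fixed linear combination of $h,\dots,h^{(k-1)}$ and $(D+\omega_0)^{-1}h$. By (22), $|f(0)|\sim\sqrt\Sigma/\kappa$ and $\|f^{(j)}\|_0=O(L^{k+j})$. The inequality $\sup_{t\le0}|\dot f|^2\le2\|\dot f\|_0\|\ddot f\|_0$ completes part 2. ∎

### C. Proof of Proposition 3

Taking $f=0$ and using time invariance gives $\mathcal E(\mathcal B,\epsilon)\ge\epsilon J_2$. If $\Omega\ge W\mathrm e^{1/\theta}$, the claim follows from Theorem 1.

Now let $\Omega<W\mathrm e^{1/\theta}$. We show that $\mathcal E/\mathcal R_0\to\infty$. Suppose instead that $\mathcal E\le c\mathcal R_0$ along a subsequence. Let $\mathcal S$ be the transfer matrix from $f$ to $e_f$. Sinusoidal faults give $|\mathcal S(i\omega)|\le c\mathcal R_0$ for $|\omega|\le W$. The bound on $J_1$ gives $|\mathcal S(i\omega)|\le(|\omega|/\Omega)^r$. Define
$$\varphi_*:=\max\{\mathbf 1_{[-W,W]},\ \theta\ln^+(\Omega/|\omega|)\}.$$
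Since $\theta\ln(\Omega/W)<1$, we have $\int\varphi_*>2\theta\Omega$.

Choose $\delta>0$ and a symmetric compact set $\mathcal K\not\ni0$ on which $\varphi_*$ is bounded away from zero, such that $\varphi:=(1-\delta)\varphi_*\mathbf 1_{\mathcal K}$ still has $\int\varphi>2\theta\Omega$. Then $|\mathcal S|\,\mathrm e^{L\varphi}\to0$ uniformly on $\mathcal K$.

Apply the fault of Proposition 2 on the whole time axis. Part 1 gives $e_f(0)\to0$. Part 3, with a cutoff in the remote past, gives $|\hat f(0)|\le J_2$. Hence
$$J_2\ge(1-o(1))\,c_*(\Lambda L)^{d-1/2},\qquad\Lambda>2\theta\Omega/\pi.$$
By Theorem 1, this contradicts $J_2\sim\gamma_r(\Omega)$. ∎

## References

[1] F. Ghanipoor, C. Murguia, P. Mohajerin Esfahani, N. van de Wouw. Robust fault estimators for nonlinear systems: An ultra-local model design. arXiv:2305.14036, 2023.

[2] M. Fliess, C. Join. Model-free control. *International Journal of Control*, 86, 2013.

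[3] F. Ghanipoor, C. Murguia, P. Mohajerin Esfahani, N. van de Wouw. Ultra local nonlinear unknown input observers for robust fault reconstruction. arXiv:2204.01455, 2022.

[4] F. Ghanipoor, C. Murguia, P. Mohajerin Esfahani, N. van de Wouw. Linear fault estimators for nonlinear systems: An ultra-local model design. arXiv:2211.06214, 2022.

[5] C. Scherer, P. Gahinet, M. Chilali. Multiobjective output-feedback control via LMI optimization. *IEEE Transactions on Automatic Control*, 42, 1997.

[6] J. Dong, K. Pan, S. Pequito, P. Mohajerin Esfahani. Robust multivariate detection and estimation with fault frequency content information. arXiv:2310.04922, 2023.

[7] R. Seeber, H. Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564, 2026.

[8] G. A. Kalyabin. Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funktsional'nyi Analiz i ego Prilozheniya*, 38(3):29–38, 2004.

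[9] A. A. Lunev, L. L. Oridoroga. Exact constants in generalized inequalities for intermediate derivatives. *Mathematical Notes*, 85, 2009.

[10] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

[11] M. C. Yovits, J. L. Jackson. Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4, 1955.

[12] J. Snyders. Error expressions for optimal linear filtering of stationary processes. *IEEE Transactions on Information Theory*, 18, 1972.

[13] M. M. Seron, J. H. Braslavsky, G. C. Goodwin. *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[14] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[15] J. C. Willems. Dissipative dynamical systems, Parts I and II. *Archive for Rational Mechanics and Analysis*, 45, 1972.
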